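# Sparsity Profiles of Exchangeable Tensor Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse tensors can be generated by exchangeable point processes, but their sparsity has been analyzed one model at a time. We determine what the whole class can produce. The profile of a process lists the almost sure growth exponents of its numbers of active nodes, nonempty slices and fibers, and entries on the cubes $[0,\alpha)^K$. For every number of modes $K\ge2$, we characterize all possible profiles by explicit piecewise linear conditions. Each profile is attained by a countable sum of products of Gamma processes. These sums also reproduce all the counts of any dissociated exchangeable process of polynomial growth, up to a polylogarithmic dilation of the window. We then characterize the profiles of processes whose entry counts have finite moments of all orders, in terms of limits of entropy functions. With three modes, this gives an explicit nonlinear bound on fibers in terms of nodes. With sufficiently many modes, Shannon's inequalities do not suffice.

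## 1 Introduction

Multiway data, such as records of (customer, item, store), usually occupy a tiny part of the tensor that indexes them. Tillinghast and Zhe (2021) modeled this with a Poisson process whose mean measure is a sum of $R$ products of Gamma processes. They proved that the number of entries, divided by the product of the numbers of active nodes, tends to zero almost surely. Wang et al. (2022) bounded the rate of this convergence.

A single ratio says little about a tensor with three or more modes. Two data sets can have equal numbers of customers, items, stores and records, and very different numbers of distinct (customer, item) pairs. Such counts give the sparsity of the marginal tables, and they govern the cost of storing and factorizing the tensor (Smith and Karypis, 2015; Torun et al., 2024). For a prior to fit the data, it must be able to produce all of them together.

We therefore ask which joint growth rates exchangeability permits, and whether Gamma processes can generate them. Our results are as follows.

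- **Universality.** Finite sums of products of completely random measures with finite means are rigid: their node exponents determine all the others (Proposition 3.1). Countable sums of products of Gamma processes match the counts of every dissociated exchangeable process of polynomial growth, up to a polylogarithmic dilation (Theorem 3.2).
- **All profiles.** We characterize the profiles of exchangeable processes with no moment or ergodicity assumption (Theorem 3.3).
- **Light tails.** We characterize the profiles that are possible when all moments are finite (Theorem 3.4). We solve this condition for $K=3$, and show that it involves non-Shannon information inequalities for some $K$.

For example, take $K=3$ and suppose the numbers of customers and items both grow with exponent $3/2$. The exponent of the number of distinct pairs is exactly $9/4$ in the finite sums above. It ranges over $[2,8/3]$ among processes with all moments finite, and over $[2,3]$ among all exchangeable processes.

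## 2 Background

**Notation and Settings.** Fix $K\ge2$ and let $[K]=\{1,\dots,K\}$. We identify a tensor with its set of existent entries, which are $K$-tuples of nodes. For $S\subseteq[K]$, we write $e_S$ for the sub-tuple of an entry $e$, and $\pi_S$ for the corresponding projection. Operations and inequalities on vectors are coordinatewise, and
$$z^S=\prod_{k\in S}z_k,\qquad z(S)=\sum_{k\in S}z_k .$$

A *tensor process* is a random, locally finite, almost surely nonempty set $T\subset\mathbb R_+^K$. For a *window* $\alpha\in(0,\infty)^K$ and nonempty $S$, put
$$T^\alpha=T\cap\prod_k[0,\alpha_k),\qquad M_S(\alpha)=|\pi_ST^\alpha|,\qquad N(\alpha)=M_{[K]}(\alpha).$$
A scalar $\alpha$ denotes a cube. Thus $M_{\{k\}}$ counts the active nodes in mode $k$, and $M_{[K]\setminus k}$ counts the nonempty fibers along mode $k$. We say that $T$ has the (deterministic, finite) *profile* $h$ if, for scalar $\alpha$ and every nonempty $S$,
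$$\lim_{\alpha\to\infty}\frac{\log M_S(\alpha)}{\log\alpha}=h(S)\quad a.s.$$

**Exchangeable Tensor Processes.** We use the following terms.

- $T$ is (separately) *exchangeable* if, for every $\delta>0$, its law is unchanged by permuting finitely many of the intervals $[i\delta,(i+1)\delta)$ on any one axis (Kallenberg, 1990).
- $T$ is *dissociated* if its restrictions to rectangles whose sides are pairwise disjoint in every mode are independent. This is the usual ergodicity assumption.
- $T$ has *finite intensity* if $\mathbb EN(1)<\infty$, and *light tails* if $\mathbb EN(1)^p<\infty$ for all $p\ge1$.
- $T$ has *polynomial growth* if, for some constant $b$, almost surely $N(\alpha)\le\alpha^b$ for all large scalar $\alpha$.

Exchangeability gives $\mathbb EN(n)=n^K\mathbb EN(1)$ for integers $n$. By Markov's inequality and the Borel–Cantelli lemma, finite intensity then implies $N(\alpha)\le\alpha^{K+o(1)}$ a.s.

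**Completely Random Measures and Gamma Processes.** A homogeneous completely random measure (CRM) with Lévy measure $\rho$ is $W=\sum_iw_i\delta_{x_i}$, where the pairs $(w_i,x_i)$ form a Poisson point process (PPP) with mean $\rho(dw)\,dx$ (Kingman, 1967). The choice $\rho(dw)=\theta w^{-1}e^{-w}dw$ gives the Gamma process $\Gamma\mathrm P(\theta\lambda)$, where $\lambda$ is Lebesgue measure. We consider the set of distinct points of
$$T\sim\mathrm{PPP}\Big(\sum_{r=1}^RW_{1,r}\times\cdots\times W_{K,r}\Big).\tag{1}$$
Tillinghast and Zhe (2021) take $R<\infty$ and $W_{k,r}\sim\Gamma\mathrm P(\lambda)$.

## 3 Sparse Tensor Processes

The proofs for this section are in the Appendix.

### 3.1 Finite Superpositions

**Proposition 3.1.** *In (1), let $R<\infty$. For each $r$, let $W_{1,r},\dots,W_{K,r}$ be independent homogeneous CRMs with $0<\int w\,\rho_{k,r}(dw)<\infty$. Any dependence across $r$ is allowed. If the limits $h(\{k\})$ exist and are deterministic, then $T$ has a profile, and*
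$$h(S)=|S|+(K-|S|)\max_{k\in S}\frac{h(\{k\})-1}{K-1}.$$

For Gamma processes the profile is $h(S)=|S|$, the same as for a dense tensor.

### 3.2 Countable Superpositions of Gamma Processes

Let $\mathbb D=\{2^j:j\in\mathbb Z\}^K$. For $\Theta\subseteq\mathbb D$, the *Gamma superposition* $T_\Theta$ is given by independent
$$W_{k,\theta}\sim\Gamma\mathrm P(\theta_k\lambda),\qquad T_\Theta\sim\mathrm{PPP}\Big(\sum_{\theta\in\Theta}W_{1,\theta}\times\cdots\times W_{K,\theta}\Big).\tag{2}$$
It is exchangeable and dissociated whenever it is locally finite. We associate with $\Theta$ the deterministic functions
$$B_S(\alpha)=\sup\{(\theta\alpha)^S:\theta\in\Theta,\ \theta\alpha\ge1\},\qquad \sup\emptyset=0.\tag{3}$$
Here $\theta\alpha$ describes a box, which is counted once all its sides have length at least one.

Let $\ell(\alpha)=2+\log_2\max_k\alpha_k$. For nondecreasing functions on $[1,\infty)^K$, write $F\preceq F'$ if
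$$F(\alpha)\le F'\big(\ell(\alpha)^C\alpha\big)$$
for all $\alpha$ outside a bounded, possibly random, set. Throughout, $C$ depends only on $K$. Write $F\approx F'$ if both $F\preceq F'$ and $F'\preceq F$. This relation is transitive and preserves growth exponents.

**Theorem 3.2.** *Let $T$ be a dissociated exchangeable tensor process of polynomial growth. There is a set $\Theta\subseteq\mathbb D$ such that $T_\Theta$ is a tensor process and, writing $M'_S$ for its counts,*
$$M_S\approx B_S\approx M'_S\quad a.s.\qquad\text{for every nonempty }S\subseteq[K].$$

The same $\Theta$ serves for all $S$ and all shapes of window, and $T$ need not have a profile. The proof does not use independence between different components of (2), so the components may also share nodes.

### 3.3 Profiles of Exchangeable Processes

**Theorem 3.3.** *A real function $h$ on the nonempty subsets of $[K]$ is the profile of an exchangeable tensor process if and only if the following hold.*

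*(a) $h(S)\le\sum_Uc_Uh(U)$ whenever $c_U\ge0$ and $\sum_{U\ni k}c_U\ge1$ for every $k\in S$.*

*(b) $h(S)\ge|S|$ for every $S$.*

*(c) $h([K])=\max\{K,\ \max_kh([K]\setminus k)\}$.*

*Such an $h$ is the profile of an exchangeable process of finite intensity if and only if $h([K])=K$. In both statements the process can be taken to be a Gamma superposition.*

Condition (a) consists of the fractional cover inequalities, which hold for all tensors and include monotonicity. Conditions (b) and (c) are what exchangeability adds. They immediately give a restriction on the observable counts.

**Corollary 3.3.1.** *Suppose an exchangeable tensor process has a profile with $h([K]\setminus k)<h([K])$ for every $k$. Then, on cubes, $M_S\ge N^{|S|/K-o(1)}$ a.s. for every $S$.*

### 3.4 Profiles under Light Tails

The construction behind Theorem 3.3 uses rare nodes of very high degree. Finite sums built from Gamma or generalized Gamma processes have light tails, so we next ask what is possible under that condition.

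A *polymatroid* is a monotone submodular set function $g$ with $g(\emptyset)=0$. It is *almost entropic* if it is a limit of entropy functions $V\mapsto H(X_V)$ of finitely valued random vectors. We measure entropy in bits. The almost entropic polymatroids form a closed convex cone (Zhang and Yeung, 1997).

We say that a polymatroid $g$ on $[K]$ *fits* $h$ if it satisfies two conditions. The first is
$$g([K])-g(V)\le K-|V|\qquad\text{for all }V\subseteq[K].\tag{4}$$
The second is that, for every $u\in[0,1)$ such that $g(V)\ge u|V|$ for all $V$,
$$\min_{V\supseteq U}\{g(V)-u|V|\}\le(1-u)h(U)\qquad\text{for all nonempty }U.\tag{5}$$

One can think of $g$ as the exponents of a regular part of $T^\alpha$. Condition (4) bounds its degrees. Condition (5) says that what remains of it in the window $\alpha^{1-u}$ does not exceed the profile. At $u=0$ it reads $g\le h$.

**Theorem 3.4.** *A function $h$ is the profile of an exchangeable tensor process with light tails if and only if, for every nonempty $S$, we have $h(S)\ge|S|$ and there is an almost entropic $g$ that fits $h$ and has $g(S)=h(S)$.*

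Put $\omega(x)=x/(1-x)$ for $0\le x<1$, and $\omega(x)=\infty$ for $x\ge1$.

**Corollary 3.4.1.** *For $K=3$, the light-tailed profiles are exactly the monotone functions $h$ with $h(S)\ge|S|$, $h([3])=3$, and*
$$\omega\big(h(\{i,j\})-2\big)\le\omega\big(h(\{i\})-1\big)+\omega\big(h(\{j\})-1\big)\qquad(i\ne j).\tag{6}$$

**Corollary 3.4.2.** *For some $K$, there is a finite-intensity profile $h$ that satisfies the condition of Theorem 3.4 with "polymatroid" in place of "almost entropic", but is not a light-tailed profile.*

## 4 Related Work

Caron and Fox (2017) introduced sparse graphs built from CRMs. Veitch and Roy (2015) and Borgs et al. (2018) studied general exchangeable graph processes, and Caron, Panero and Rousseau (2023) derived their growth rates under regular variation. A graph has no counts intermediate between nodes and edges, so constraints such as (6) do not arise there.

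For tensors, sparsity was proved by Tillinghast and Zhe (2021) and extended to hierarchical Gamma processes by Tillinghast, Wang and Zhe (2021). Wang et al. (2022) gave two-sided bounds on the ratio, with an upper bound of order $(\log\alpha)^{-K}$. These results concern particular priors. We know of no earlier characterization of the attainable rates.

The deterministic background is classical. Inequalities (a) and their realization by boxes go back to Shearer's lemma (Chung et al., 1986) and Bollobás and Thomason (1995). Leader, Randelović and Räty (2021) studied the converse for projected volumes. The passage between entropy functions and regular finite sets is due to Chan and Yeung (2002) and Alon et al. (2007).

Abo Khamis, Ngo and Suciu (2017) showed that non-Shannon inequalities affect the sizes of database joins under degree constraints. Their constraints can be chosen freely, whereas ours are fixed by (4), so Corollary 3.4.2 needs a different construction. We take node sampling, and the Poisson blow-up of a finite structure, from the graph setting of Veitch and Roy (2019).

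## 5 Conclusion

Letting the Gamma process model have countably many components, each with its own base rates, removes every restriction on profiles except those that exchangeability imposes. Light tails impose further restrictions, which are already nonlinear for three modes. Our results concern the counts $M_S$ only. We leave open whether the condition of Theorem 3.4 is decidable.

## Appendix

### A.1 Lemmas

We begin with five lemmas. For a finite tensor $\mathcal E$ and $p\in(0,1]^K$, keep each node of mode $k$ independently with probability $p_k$. Let $\mathcal E_p$ consist of the entries whose nodes are all kept.

**Lemma A.1** (Sampling; cf. Veitch and Roy, 2019). *If $T$ is exchangeable and $\beta\le\alpha$, then $(T^\alpha,T^\beta)$ and $(T^\alpha,(T^\alpha)_{\beta/\alpha})$ have the same law up to relabeling of nodes.*

*Proof.* Cut each $[0,\alpha_k)$ into $n$ equal intervals and permute them uniformly, independently of $T$ and across modes. This preserves the law of $T$. The finitely many nodes of $T^\alpha$ in each mode lie in distinct intervals for large $n$. As $n\to\infty$, the indicators that they land in $[0,\beta_k)$ converge jointly to independent Bernoulli$(\beta_k/\alpha_k)$ variables. ∎

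**Lemma A.2** (Enlarging the window). *Let $T$ be exchangeable and dissociated, with $\Pr(M_U(\beta)\ge v)\ge q$. For $m\in\mathbb N$ and $n\in\mathbb N^K$,*
$$\Pr(M_U(m\beta)<v)\le(1-q)^m,\qquad \Pr\big(M_U(mn\beta)<\tfrac12qv\,n^U\big)\le e^{-qm/2}.$$

*Proof.* The window $m\beta$ contains $m$ independent diagonal translates of the window $\beta$, which gives the first bound. The window $n\beta$ contains $n^U$ translates of $\beta$ with disjoint $U$-projections. The fraction of these with $M_U\ge v$ lies in $[0,1]$ and has mean at least $q$. It is therefore at least $q/2$ with probability at least $q/2$. Now apply the first bound to $n\beta$. ∎

**Lemma A.3** (Second moment). *Let $X$ be a random entry of $\mathcal E$ with $\Pr(X_V=y)\le1/m_V$ for all $V$ and $y$, where $m_\emptyset=1$. Suppose $p^Vm_V\ge1$ for all $V$. Then, with $c_K=2^{-2K-5}$, for every nonempty $U$,*
$$\Pr\Big(|\pi_U\mathcal E_p|\ge c_K\min_{V\supseteq U}p^Vm_V\Big)\ge c_K .$$

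*Proof.* Denote the minimum by $\mu$. Put
$$Z_y=\frac1{p^{[K]}}\sum_{e\in\mathcal E_p,\ e_U=y}\Pr(X=e),\qquad Z=\sum_yZ_y,$$
so that $\mathbb EZ=1$. Two entries that agree exactly on $V$ are both kept with probability $(p^{[K]})^2/p^V$. Two independent copies of $X$ agree on $V$ with probability at most $1/m_V$. Hence
$$\mathbb EZ^2\le\sum_V\frac1{p^Vm_V}\le2^K,\qquad \mathbb E\sum_yZ_y^2\le\sum_{V\supseteq U}\frac1{p^Vm_V}\le\frac{2^K}\mu .$$
The Paley–Zygmund inequality gives $\Pr(Z\ge1/2)\ge2^{-K-2}$. Markov's inequality gives $\Pr(\sum_yZ_y^2>2^{2K+3}/\mu)\le2^{-K-3}$. Finally, $|\pi_U\mathcal E_p|\sum_yZ_y^2\ge Z^2$ by Cauchy–Schwarz. ∎

Call $\mathcal E$ *$\xi$-spread* if it carries a random entry $X$ with $\Pr(X_V=y)\le1/\xi^V$ for all $V$ and $y$.

**Lemma A.4** (Finding a box). *Let $|\pi_S\mathcal E|\ge v$ for an integer $v\ge1$, and put $\Lambda=1+\log_2v$. Then $\mathcal E$ is $\xi$-spread for some $\xi\in\mathbb D\cap[1,v]^K$ with $\xi^S\ge v/(2\Lambda)^K$.*

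*Proof.* Say $S=\{1,\dots,s\}$. Arrange $v$ tuples of $\pi_S\mathcal E$ as the leaves of their prefix tree, and retain all leaves.

Suppose $n_j$ vertices are retained at depth $j$. Group their parents by the dyadic interval $[\xi_j,2\xi_j)$ containing their number of retained children. There are at most $\Lambda$ groups. Retain the group with the most such children, so that $n_{j-1}\ge n_j/(2\Lambda\xi_j)$. At the root this gives $\xi^S\ge v/(2\Lambda)^s$.

Walk down from the root, choosing a retained child uniformly at each step, and extend the resulting leaf to an entry $X$. Given the earlier coordinates, $X_j$ takes any particular value with probability at most $1/\xi_j$. Set $\xi_k=1$ for $k\notin S$. ∎

**Lemma A.5** (One component). *For (1) with $R=1$, independent CRMs and $0<s\le1$,*
$$\mathbb EM_U(\alpha)\le\prod_{k\in U}\Big(\alpha_k\int w^s\rho_k(dw)\Big)\prod_{k\notin U}\Big(\alpha_k\int w\,\rho_k(dw)\Big)^s.\tag{7}$$
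*For the component $\theta$ of (2),*
$$\mathbb EM_U(\alpha)\le e\Big(1+\sum_k\log^+(\theta_k\alpha_k)\Big)^K(\theta\alpha)^U.\tag{8}$$

*Proof.* Given the CRMs, a $U$-tuple of atoms with weights $w$ is active with probability $1-e^{-x}\le x^s$, where $x=w^U\prod_{k\notin U}W_k([0,\alpha_k))$. Campbell's theorem and Jensen's inequality give (7). In the Gamma case, $\int w^s\rho_k(dw)=\theta_k\Gamma(s)\le\theta_k/s$. Take $1/s=1+\sum_k\log^+(\theta_k\alpha_k)$. ∎

### A.2 Proof of Proposition 3.1

Each $M_S$ lies between the maximum and the sum of the counts of the $R$ components. By monotonicity it suffices to work along $\alpha=2^n$. Put
$$\psi_{k,r}(t)=\int(1-e^{-wt})\rho_{k,r}(dw).$$
By concavity, multiplying $t$ by a constant changes $\psi_{k,r}(t)$ by at most a constant factor.

**Step 1.** Fix a component $r$ and a mode $k\in S$. Let $Y(t)=\sum(1-e^{-wt})$, summed over the atoms of $W_{k,r}$ in $[0,\alpha)$. Its mean is $\alpha\psi_{k,r}(t)$, and its variance is at most its mean. Chebyshev's inequality and Borel–Cantelli give $Y(t)\sim\alpha\psi_{k,r}(t)$ a.s. when $t$ is a constant multiple of $\alpha^{K-|S|}$.

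By the strong law, each CRM has mass of order $\alpha$ in $[0,\alpha)$. For a small fixed $\varepsilon$, it also has of order $\alpha$ atoms there with weight at least $\varepsilon$. Given the CRMs, the component's count is a sum of independent indicators. Its conditional mean is eventually at least $c\alpha^{|S|-1}Y(c\alpha^{K-|S|})$, and for $S=\{k\}$ it is at most $Y(c'\alpha^{K-1})$. Chebyshev's inequality and Borel–Cantelli again show that the count is asymptotic to this mean.

Taking $S=\{k\}$ shows that $\max_r\psi_{k,r}(t)=t^{\sigma_k+o(1)}$, where $\sigma_k=(h(\{k\})-1)/(K-1)\le1$. Taking general $S$ then gives the required lower bound.

**Step 2.** Let $\sigma=\max_{k\in S}\sigma_k$. For $\sigma<s<1$ and $k\in S$,
$$\int w^s\rho_{k,r}(dw)=\frac s{\Gamma(1-s)}\int_0^\infty\psi_{k,r}(t)\,t^{-1-s}dt<\infty,$$
where we use $\psi_{k,r}(t)=O(t)$ near zero. If $\sigma=1$, take $s=1$. Now (7) gives $\mathbb EM_S(\alpha)=O(\alpha^{|S|+s(K-|S|)})$, and Markov's inequality and Borel–Cantelli give the upper bound. ∎

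### A.3 Proof of Theorem 3.2

By monotonicity, it suffices to verify $\preceq$ at windows $\alpha\in\mathbb D$ with $\alpha\ge1$ and $\ell=\ell(\alpha)$ large. At most $Kj^{K-1}$ such windows have $\ell=j$. Failure probabilities $O(\ell^{-K-1})$ are therefore summable. We also use
$$L\,B_S(\alpha)\le B_S(L\alpha)\qquad(L\ge1).\tag{9}$$

Call a nonempty $\Theta$ *tame* if $B_{[K]}(\alpha)\le\alpha^b$ for some $b$ and all large scalar $\alpha$. Define
$$\Theta=\Big\{\theta\in\mathbb D:\ \Pr\big(M_U(\beta)\ge(\theta\beta)^U\big)\ge\tfrac12\ \text{ for all }U\ne\emptyset\text{ and all }\beta\in\mathbb D\text{ with }\theta\beta\ge1\Big\}.$$
In Steps 1 and 2 we show that this set is tame and that $M_S\approx B_S$. In Step 3 we show that $M'_S\approx B_S$ for every tame set.

**Step 1: $B_S\preceq M_S$.** Let $\alpha\in\mathbb D$. The values in (3) are powers of two, and they are bounded because $M_S(\alpha)$ is a.s. finite. Hence $\Pr(M_S(\alpha)\ge B_S(\alpha))\ge1/2$. Polynomial growth of $N$ thus gives a polynomial bound on $B_{[K]}$. Lemma A.2 gives $\Pr(M_S(\ell\alpha)<B_S(\alpha))\le2^{-\ell}$, which is summable.

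**Step 2: $M_S\preceq B_S$.** Let $v$ be the largest integer with $\Pr(M_S(\alpha)\ge v)\ge\ell^{-K-1}$. By Borel–Cantelli, $M_S(\alpha)\le v$ for all but finitely many of our windows. It remains to show that $v\le B_S(\ell^C\alpha)$, and we may assume $v\ge1$.

Lemma A.2 gives $\Pr(N(\ell^{K+1}\alpha)\ge v)\ge1-e^{-1}$. Polynomial growth then implies $\Lambda=1+\log_2v\le\ell^2$ for large $\ell$. Lemma A.4 allows at most $\Lambda^K$ vectors $\xi$. So there is a deterministic $\xi\in\mathbb D$ with $\xi\ge1$ and
$$\xi^S\ge v/(2\ell^2)^K,\qquad\Pr(T^\alpha\text{ is }\xi\text{-spread})\ge\ell^{-3K-1}.$$
Put $q=c_K\ell^{-3K-1}$, and let $m$ be the least power of two with $m\ge2/(c_Kq)$. We claim that
$$\theta=\xi/(m^2\alpha)\in\Theta .$$

Let $\beta\in\mathbb D$ satisfy $\theta\beta\ge1$. We first shrink the window. Put $\eta=\min(\alpha,\beta/m^2)$ and $p=\eta/\alpha$. Then $p\xi=\min(\xi,\theta\beta)\ge1$, so Lemmas A.1 and A.3 give
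$$\Pr\big(M_U(\eta)\ge c_K(p\xi)^U\big)\ge q .$$
Next we enlarge it. The vector $n=\beta/(m\eta)$ has integer coordinates, and it satisfies $mn\eta=\beta$ and $np\xi=m\theta\beta$. By Lemma A.2, with probability at least $1-e^{-qm/2}\ge1/2$,
$$M_U(\beta)\ge\tfrac12qc_K(m\theta\beta)^U\ge(\theta\beta)^U .$$
This proves the claim.

Consequently $B_S(m^2\alpha)\ge\xi^S$, and (9) gives $v\le B_S((2\ell^2)^Km^2\alpha)$, as required. Since $T$ is a.s. nonempty, $v\ge1$ for large cubes. Thus $\Theta$ is nonempty, and hence tame.

**Step 3: $M'_S\approx B_S$ for any tame $\Theta$.** By the superposition theorem, $T_\Theta$ is the union of components $G_\theta$. Each $G_\theta$ meets the window $1/\theta$ with the same probability $q_0>0$.

For $j\ge0$, let $\Theta_j=\{\theta\in\Theta:2^j\theta\alpha\ge1\}$. For $\theta\in\Theta_j$, tameness puts every coordinate of $2^j\theta\alpha$ in $[1,2^{b(\ell+j)}]$. Hence $|\Theta_j|=O((\ell+j)^K)$, and the factor multiplying $(\theta\alpha)^U$ in (8) is also $O((\ell+j)^K)$.

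For the lower bound, suppose $B_S(\alpha)>0$ and choose $\theta\in\Theta_0$ attaining it. Apply Lemma A.2 to $G_\theta$ with $\beta=1/\theta$, $v=1$, $n=\ell\theta\alpha$ and $m=\ell$. For large $\ell$, this gives $M'_S(\ell^2\alpha)\ge B_S(\alpha)$ except with probability $e^{-q_0\ell/2}$.

For the upper bound, choose $J$ with $\ell^{3K+1}\le2^J<2\ell^{3K+1}$. Every $\theta\in\Theta_{j+1}\setminus\Theta_j$ has some $\theta_k\alpha_k<2^{-j}$. By (8) with $U=\{k\}$, the expected number of components outside $\Theta_J$ that meet the window is
$$\sum_{j\ge J}O\big((\ell+j)^{2K}2^{-j}\big)=O(\ell^{-K-1}).$$
This also proves local finiteness. By (8), the components in $\Theta_J$ contribute $O(\ell^{2K})B_S(2^J\alpha)$ to the mean count. Markov's inequality and (9) now show that, except with probability $O(\ell^{-K-1})$,
$$M'_S(\alpha)\le\ell^{3K+1}B_S(2^J\alpha)\le B_S(2\ell^{6K+2}\alpha).$$
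Borel–Cantelli completes the proof. ∎

### A.4 Proof of Theorem 3.3

**Step 1: Necessity.** Apply Lemma A.4 to $T^\alpha$ with $v=M_S(\alpha)$. A $\xi$-spread tensor has $M_U\ge\xi^U$, and $\xi\ge1$. For weights as in (a), it follows that
$$\prod_UM_U^{c_U}\ge\xi^S\ge M_S/(2+2\log_2M_S)^K .$$
This gives (a).

For (b), fix an integer $\beta$. For $j\in\mathbb N^S$, let $I_j$ indicate that $T$ meets the cube $[0,\beta)^K$ translated by $\beta(j-1)$ along the modes in $S$. This array is separately exchangeable. Its average $Y_n$ over $\{1,\dots,n\}^S$ equals $\mathbb E[I_{\mathbf 1}\mid\mathcal F_n]$, where $\mathcal F_n$ consists of the events invariant under separate permutations of the first $n$ indices.

By reverse martingale convergence, $Y_n\to\mathbb E[I_{\mathbf 1}\mid\bigcap_n\mathcal F_n]$. This limit is a.s. positive on $\{T^\beta\ne\emptyset\}$. Since $M_S(n\beta)\ge n^{|S|}Y_n$, letting $\beta$ increase gives (b).

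For (c), the inequality "$\ge$" follows from (a) and (b). Suppose $h([K])>\max_kh([K]\setminus k)$. Let $N_n=N(2^n)$, and let $\Delta_n$ be the largest number of entries through one node in that window. Entries through a fixed node of mode $k$ have distinct projections on $[K]\setminus k$. Hence, for some $c>0$, almost surely $\Delta_n\le2^{-cn}N_n$ eventually.

If each node is kept with probability $1/2$, the number of kept entries has conditional mean $2^{-K}N_n$ and variance at most $K\Delta_nN_n$. For $0<\varepsilon<1$, Lemma A.1 and Chebyshev's inequality give
$$\Pr\big(\Delta_n\le2^{-cn}N_n,\ \ N_{n-1}<(1-\varepsilon)2^{-K}N_n\big)=O(2^{-cn}).$$
So $N_n\le2^KN_{n-1}/(1-\varepsilon)$ eventually. Letting $\varepsilon\to0$ gives $h([K])\le K$, which proves (c). Finite intensity also forces $h([K])\le K$, as noted in Section 2.

**Step 2: Sufficiency.** By (a) and linear programming duality, each nonempty $S\ne[K]$ admits a vector $x\ge0$, supported on $S$, with
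$$x(S)=h(S),\qquad x(U)\le h(U)\ \text{ for all }U .$$
For each such $S$ and each $n\ge1$, form $\theta$ by rounding the numbers $n^{-1}2^{n(x_k-1)}$ down to powers of two. Let $\Theta$ consist of these vectors and $(1,\dots,1)$.

Take $\alpha=2^s$. Since some $x_k$ is zero, $\theta\alpha\ge1$ forces $n\le s$. Then, by (b),
$$\log_2(\theta\alpha)^U\le n\,x(U)+(s-n)|U|\le s\,h(U).$$
The vector $(1,\dots,1)$ obeys the same final bound. Conversely, $n=\lfloor s-\log_2s\rfloor-1$ gives $\theta_k\alpha\ge2^{nx_k}\ge1$ for all $k$, so $B_S(2^s)\ge2^{nh(S)}$. Also $B_{[K]}(\alpha)\ge\alpha^K$ and $B_{[K]}\ge B_{[K]\setminus k}$.

Using (c), we obtain $B_U(\alpha)=\alpha^{h(U)+o(1)}$ for every nonempty $U$. Thus $\Theta$ is tame, and $T_\Theta$ has profile $h$ by Step 3 of Section A.3. If $h([K])=K$, then
$$\mathbb EN(1)\le\sum_{\theta\in\Theta}\theta^{[K]}\le1+2^K\sum_nn^{-K}<\infty.\qquad∎$$

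### A.5 Proof of Theorem 3.4

**Step 1: Extracting an entropy function.** Let $T$ have light tails and profile $h$. Theorem 3.3 gives $h(S)\ge|S|$. Take $\alpha=2^n$. By the moment assumption, a union bound and Borel–Cantelli, almost surely every unit cell of the window contains at most $2^{o(n)}$ entries. So at most $2^{n(K-|V|)+o(n)}$ entries share any given $V$-tuple.

Fix $S$. Choose one entry above each tuple of $\pi_ST^\alpha$, obtaining a tensor $\mathcal E$ with $v=M_S(\alpha)$ entries. Almost surely $v\ge1$ for large $n$; put $\Lambda=1+\log_2v$. For each entry and each $V$, count the entries of $\mathcal E$ that agree with it on $V$, and round this number down to a power of two, $d_V$. Some vector $(d_V)_V$ is shared by at least $v/\Lambda^{2^K}$ entries. Let $X$ be uniform on these entries, and define the random function
$$g_n(V)=H(X_V)/n .$$
The variable $X_V$ takes at most $v/d_V$ values, each with probability at most $2\Lambda^{2^K}d_V/v$. Therefore
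$$\Pr(X_V=y)\le2\Lambda^{2^K}2^{-ng_n(V)}.\tag{10}$$

Almost surely,
$$g_n(S)\to h(S),\qquad g_n(U)\le h(U)+o(1),\qquad g_n([K])-g_n(V)\le K-|V|+o(1),$$
where the last bound follows from the degree bound above. Pass to a subsequence along which $g_n$ converges in law, and choose $g$ in the support of the limit. Then $g$ is almost entropic, $g(S)=h(S)$, $g\le h$, and (4) holds.

**Step 2: Verifying (5).** The case $u=0$ is $g\le h$. For $u>0$, continuity lets us assume $g(V)>u|V|$ for all nonempty $V$. Take any $\varepsilon>0$ small enough that $g(V)-2\varepsilon\ge u|V|$ for all such $V$.

Along the subsequence, with probability bounded away from zero, $g_n$ is within $\varepsilon$ of $g$ and $2\Lambda^{2^K}\le2^{\varepsilon n}$. On this event, (10) lets us apply Lemma A.3 with $p_k=2^{-un}$ and $m_V=2^{n(g(V)-2\varepsilon)}$ for nonempty $V$. By Lemma A.1,
$$\log_2M_U(2^{(1-u)n})\ge n\min_{V\supseteq U}\{g(V)-u|V|\}-2\varepsilon n+\log_2c_K$$
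with probability bounded away from zero. The left side divided by $n$ tends a.s. to $(1-u)h(U)$. Letting $\varepsilon\to0$ proves (5), and hence necessity.

**Step 3: Constructing a process.** Let $g$ be almost entropic and fit $h$. There are finite tensors $\mathcal H_n$ and numbers $\varepsilon_n=o(n)$ such that
$$\big|\log_2|\pi_V\mathcal H_n|-ng(V)\big|\le\varepsilon_n,$$
and every tuple of $\pi_V\mathcal H_n$ lies in exactly $D_V=|\mathcal H_n|/|\pi_V\mathcal H_n|$ entries.

This is the standard construction by types. Approximate $g$ by the entropy function of a distribution with rational probabilities. Take all sequences of length $m$ with exactly that empirical distribution, where $m$ is the largest multiple of the common denominator not exceeding $n$. Regard each sequence as a $K$-tuple of strings. The projections have sizes $2^{mH(X_V)+O(\log m)}$, and permutations of the $m$ positions act transitively on the entries. Let the approximation improve sufficiently slowly with $n$.

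Give each node of $\mathcal H_n$ an independent Poisson process on $\mathbb R_+$ of rate
$$\tau_n=2^{-n-2\varepsilon_n-\sqrt n},$$
and label its points by that node. Let $T_n$ consist of the $K$-tuples of points whose labels form an entry of $\mathcal H_n$. Take the $T_n$ independent. Their union is exchangeable.

**Step 4: Moments.** By (4), $D_V\tau_n^{K-|V|}\le2^{-\sqrt n}$ for $V\ne[K]$, and this quantity equals $1$ for $V=[K]$.

For an integer $p\ge1$, classify the ordered $p$-tuples of entries of $T_n$ in the unit cube by which points they share. There are at most $p^{Kp}$ patterns. By the multivariate Mecke formula, the expected count for a pattern equals the number of valid labelings, multiplied by $\tau_n$ for each distinct point. Label the $p$ entries in order. An entry whose points in the modes $V$ have already appeared contributes a factor of at most $D_V\tau_n^{K-|V|}$. The first entry has $V=\emptyset$. Hence
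$$\mathbb E\,\big|T_n\cap[0,1)^K\big|^p\le p^{Kp}2^{-\sqrt n}.$$
By Minkowski's inequality, $\bigcup_nT_n$ has light tails. In particular it is locally finite.

**Step 5: The profile.** For integers $s\ge1$ and nonempty $V$,
$$\mathbb E\,|\pi_VT_n^{2^s}|\le|\pi_V\mathcal H_n|\,(\tau_n2^s)^{|V|}\le2^{-\sqrt n}\,2^{ng(V)+(s-n)|V|}.\tag{11}$$
Fix $U$. We bound the contribution of $T_n$ to $M_U(2^s)$ in three cases.

- If $n\le s$, take $V=U$. Since $g(U)\le h(U)$ and $|U|\le h(U)$, the mean contribution is at most $2^{-\sqrt n}2^{sh(U)}$.
- If $n>s$ and $u=1-s/n$ satisfies $g(V)\ge u|V|$ for all $V$, take the minimizing $V$ in (5). Since $M_U\le M_V$, the same bound holds.
- Otherwise $n>s$ and some nonempty $V$ has $g(V)<u|V|$. By (11), $T_n$ meets the window with probability at most $2^{-\sqrt n}$.

Since $\sum_s\sum_{n>s}2^{-\sqrt n}<\infty$, the third case a.s. contributes nothing for large $s$. For the other two cases, Markov's inequality and Borel–Cantelli give a total of at most $s^22^{sh(U)}$ for large $s$.

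For the lower bound, $\mathcal H_n$ has $2^{O(n)}$ nodes. The probability that one of them has no point in $[0,n^2/\tau_n)$ is at most $2^{O(n)}e^{-n^2}$, which is summable. So the window $n^2/\tau_n=2^{n+o(n)}$ eventually contains a copy of $\mathcal H_n$, and $M_U(\alpha)\ge\alpha^{g(U)-o(1)}$.

Carry out this construction independently for each $S$, with $g(S)=h(S)$. The union of these finitely many processes has light tails and profile $h$. ∎

### A.6 Proof of Corollary 3.4.1

Put $s_i=h(\{i\})-1$ and $\sigma=h(\{1,2\})-2\in[0,1]$. Inequality (6) for this pair is equivalent to the existence of $b_1,b_2\ge0$ with
$$b_1+b_2=\sigma,\qquad b_1\le s_1(1-b_2),\qquad b_2\le s_2(1-b_1).\tag{12}$$
Indeed, if some $s_i\ge1$, both statements hold, with $b_i=\sigma$. Otherwise the two inequalities in (12) read $b_i\le(1-\sigma)\omega(s_i)$.

**Step 1: Necessity.** The conditions other than (6) follow from Theorem 3.3. Let $g$ fit $h$, with $g(\{1,2\})=2+\sigma$. By (4), $g(V)\ge|V|-1+\sigma\ge\sigma|V|$ for nonempty $V$. Since $g(\{1\})+g(\{2\})\ge2+\sigma$, we can choose $b_1,b_2\ge0$ with sum $\sigma$ such that $g(\{i\})\ge1+b_i$ whenever $b_i>0$.

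If $b_1>0$, apply (5) with $U=\{1\}$ and $u=b_2$. Every term in the minimum is at least $1+b_1-b_2$, so $b_1\le s_1(1-b_2)$. This inequality is trivial when $b_1=0$. By symmetry, (12) holds.

**Step 2: Sufficiency.** Condition (5) holds for $U$ whenever
$$g(V)\le\min\{|V|,h(U)\}\quad\text{for some }V\supseteq U.\tag{13}$$
We give a suitable $g$ for each size of $S$. In each case (4) follows directly from the listed entropies.

- For $S=[3]$, take $g(V)=|V|$.
- For $S=\{1\}$, take independent $Y,P_2,P_3$ with entropies $1,s_1/2,s_1/2$. Set $X_1=(Y,P_2,P_3)$, $X_2=P_2$ and $X_3=P_3$. Then (13) holds with $V=[3]$ if $1\in U$, and with $V=U$ otherwise.
- For $S=\{1,2\}$, take independent $Y_1,Y_2,P_1,P_2$ with entropies $1,1,b_1,b_2$. Set $X_1=(Y_1,P_1)$, $X_2=(Y_2,P_2)$ and $X_3=(P_1,P_2)$.

In the last case,
$$g(\{3\})=\sigma,\qquad g(\{1,3\})=g(\{2,3\})=1+\sigma,\qquad g(\{1,2\})=g([3])=2+\sigma .$$
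So (13) covers every $U$ except $\{1\}$ and $\{2\}$. For $U=\{1\}$, the choices $V=\{1\}$ and $V=\{1,3\}$ bound the minimum in (5) by $1-u+\min(b_1,\sigma-u)$. If $u\le b_2$, then $b_1\le s_1(1-u)$ by (12). If $u>b_2$, then $(\sigma-u)/(1-u)\le b_1/(1-b_2)\le s_1$. Thus (5) holds, and $U=\{2\}$ is symmetric. ∎

### A.7 Proof of Corollary 3.4.2

Every almost entropic polymatroid satisfies the inequality of Zhang and Yeung (1998),
$$2I(A;B)\le I(C;D)+I(C;A\cup B)+3I(A;B\mid C)+I(A;B\mid D).$$
The Vámos matroid has rank four and eight elements, grouped in pairs $A,B,C,D$. Its only dependent sets of size at most four are the five unions of two pairs other than $C\cup D$. For its rank function $f$, the inequality reads $2\le1$, so $f$ is not almost entropic.

**Step 1: A polymatroid on a wheel.** List all the bases of the Vámos matroid, say $m$ in number. Take a cycle on the vertices $0,\dots,m$, with edges $c_i=\{i-1,i\}$ for $1\le i\le m$ and $d=\{m,0\}$. At vertex $i\ge1$, attach a block $e_i$ of four elements, labeled by the members of the $i$th basis. At vertex $0$, attach one element $e_0$, labeled by the whole Vámos ground set.

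Our ground set consists of the edges and the attached elements. Given a subset $U$, its edges split the cycle's vertices into connected components. Each component collects the labels of the elements of $U$ attached to it. Define
$$F(U)=4\cdot(\text{size of a spanning forest of the edges in }U)+\sum_{\text{components}}f(\text{collected labels}).$$

Adding an attached element increases $F$ by an increment of $f$. Adding an edge changes nothing if its ends are already connected. If it joins components with label sets $L$ and $L'$, it increases $F$ by $4-f(L)-f(L')+f(L\cup L')$. All these increments are nonnegative and do not increase as $U$ grows. Thus $F$ is a polymatroid.

Put
$$S=\{d\}\cup e_1\cup\dots\cup e_m,\qquad P=\{c_1,\dots,c_m\},\qquad Z=P\cup\{e_0\}.$$
The sets $S$ and $Z$ partition the ground set, and each has full rank $4(m+1)$.

**Step 2: No almost entropic $g\le F$ has $g(S)=g(Z)=4(m+1)$.** Suppose $g$ does. Then $d,e_1,\dots,e_m$ are independent under $g$, with rank four each, and so are $e_0,c_1,\dots,c_m$. Say that $U$ *determines* $U'$ if $g(U\cup U')=g(U)$.

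Each triangle $e_{i-1},c_i,e_i$ has rank at most eight. Suppose inductively that $e_0,c_1,\dots,c_{i-1}$ determine $e_{i-1}$. Then $e_{i-1}$ is independent of $c_i$, so together they have rank eight and determine $e_i$. It follows that $P\cup e_i$ determines $e_m$ for every $i$.

Next, $P$ determines $d$, because $F(P\cup\{d\})=4m=g(P)$. Also $e_m$ and $d$ determine $e_0$, because their triangle has rank at most eight. Therefore $P\cup e_i$ determines $Z$.

On $e_1\cup\dots\cup e_m$, put $g'(U)=g(U\cup P)-g(P)$. This function is almost entropic, since a conditional entropy function is an average of entropy functions. It is bounded above by $f$ of the labels, and $g'(e_i)=4$ for each $i$.

Hence every element has rank one, and two elements with the same label determine each other. So $g'$ depends only on the labels. It is at most $f$ and gives every basis full rank, so it equals $f$. This is a contradiction.

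**Step 3: The profile.** For an integer $q\ge1$, replace each element of $Z$ by a group of $4q$ modes. Keep one mode for each element of $S$, and add one extra mode. There are $t=4q(m+1)$ modes from $Z$, and $K=t+|S|+1$ in total. Define
$$F_q(U)=\min_{Y\subseteq Z}\Big\{qF\big((U\cap S)\cup Y\big)+\#\{\text{modes in }U\text{ that come from }Z\setminus Y\}\Big\}.$$
The expression in braces is jointly submodular in $(U,Y)$ and monotone in $U$, so $F_q$ is a polymatroid. It has the following properties.

- On unions of whole groups and elements of $S$, it is at most $qF$.
- $F_q(S)=F_q([K])=t$.
- $F_q(U)$ is at least the number of modes of $U$ from $Z$, since $F(Y)=4|Y|$ for $Y\subseteq Z$.

The last two properties give (4).

Set $h(U)=\max\{F_q(U),|U|\}$. The extra mode has rank zero, so only $u=0$ occurs in (5) for $F_q$. Thus $F_q$ fits $h$, and so does $U\mapsto|U|$. One of the two attains $h$ at each set, which is the polymatroid version of the condition. Polymatroids satisfy the fractional cover inequalities, as do their maxima, and $h([K])=K$. By Theorem 3.3, $h$ is a finite-intensity profile.

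Suppose $h$ were a light-tailed profile for infinitely many $q$. Theorem 3.4 would give an almost entropic $g_q\le h$ with $g_q(S)=t$. Merge each group into one element and discard the extra mode. Then $g_q\le qF+|S|$, while (4) gives $g_q(Z)\ge t-|S|-1$. Any limit point of $g_q/q$ contradicts Step 2. ∎
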